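\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\bR}{\bar R}
\newcommand{\hC}{\widehat C}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Learning Mixtures of Many Overlapping\\ Discrete Graphical Models at Any Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixtures of $r$ discrete graphical models on $p$ variables, in which each component has its own unknown graph of bounded degree. We recover all the components from $\poly(r)\log^2p$ samples in $\poly(p,r)$ time. Besides the usual lower bound on conditional probabilities, we assume only a rank condition: the conditional probability tables of the components remain linearly independent when any $\poly(r)\log p$ nodes are ignored. The components may be so close in total variation that no sample can be classified. We need no correlation decay, no sparse separators and no isolated node, and the variables may be binary. The rank condition holds after an inverse-polynomial random perturbation of the external fields. Hence mixtures of up to $p^{\Omega(1)}$ bounded-degree Markov random fields can be learned in smoothed polynomial time at any fixed temperature. The main step uses no rank condition. It shows that every such mixture can be efficiently turned into a multi-view mixture on all but $\poly(r)\log p$ of its nodes.
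\end{abstract}

\section{Introduction}

A mixture of graphical models describes data whose dependence structure changes with a hidden context~\citep{MJ}. Two special cases are well understood. A single model of bounded degree can be learned from $O(\log p)$ samples, even when its correlations have long range~\citep{BMS}. A mixture of $r$ product distributions can be learned by spectral methods in $\poly(p,r)$ time, provided that the parameters of its components are linearly independent~\citep{Chang,MR,AHK}. The second result holds even when the components overlap heavily.

\citet{AHHK} set out to obtain both guarantees at once. Their method conditions on a vertex separator in the union of the component graphs, which leaves a mixture of product distributions. With separators of size $\eta$, their sample bound is of order $p^{4\eta+4}d^{4\eta}r^{10}$, where $d$ is the alphabet size. This is polynomial when $\eta$ is constant. However, for $r$ unrelated graphs of degree $\Delta$, the separators typically have size of order $r\Delta$, and the bound becomes $p^{\Theta(r\Delta)}$. The method also requires $d>r$ and a node which is isolated in every component.

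In this paper, we show that a rank condition alone gives complexity polynomial in both $p$ and $r$. We replace conditioning on a separator, whose cost is exponential in its size, by a regression carried out inside each individual sample.

\subsection{Summary of Results}

In this overview the degree and the lower bound on conditional probabilities are fixed, and logarithms of the accuracy parameters are suppressed.

The first stage of our method applies to every mixture (Theorem~\ref{thm:views}). It divides the nodes into small blocks and constructs a statistic for each block. Given the hidden class and all the variables outside the block, the mean of this statistic is, to any desired accuracy, the full list of conditional probability tables of the block in that class. In particular the mean does not depend on the outside variables, so these statistics act as conditionally independent views of the class. The construction succeeds on all but $\poly(r)\log p$ nodes.

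The second stage selects views of full rank and applies a spectral decomposition (Theorem~\ref{thm:main}). Suppose that each unit linear combination of the components' tables has size at least $\sigma$ on more than $\poly(r)\log p$ nodes, which need not be known. Then we estimate the mixing weights and the low-order marginals of every component to accuracy $\epsilon$ from
\[
\poly(r,1/\sigma,1/\pi_{\min},1/\epsilon)\,\log^2p
\]
samples, in polynomial time. Here $\pi_{\min}$ is the least mixing weight. The marginals yield the graphs of the components, their distributions and their tree approximations (Corollary~\ref{cor:graphs}).

Finally, we show that the rank condition holds once the external fields of an arbitrary mixture are perturbed at random by an amount $\rho$, even if only $\poly(r)\log p$ nodes are perturbed (Theorem~\ref{thm:smooth}). The cost of learning is then polynomial in $1/\rho$.

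To our knowledge, these are the first guarantees polynomial in $p$ and $r$ for overlapping mixtures of discrete graphical models on arbitrary graphs of bounded degree. They have three limitations. The number of nodes must exceed a fixed polynomial in $r$. The exponents are large, and we have not optimized them. The degree must be bounded, so trees with high-degree nodes, which \citet{AHHK} allow when $\eta$ is small, are not covered.

\subsection{Related Work}

\paragraph{Spectral Methods for Mixtures: }
Our final decomposition is the one of \citet{Chang}, \citet{MR} and \citet{AHK}, in the robust form given by \citet{BCMV}. Guarantees polynomial in $r$ without separation are known for spherical Gaussians with independent means~\citep{HK}, for smoothed multi-view models~\citep{BCMV}, and for smoothed Gaussians in dimension $\Omega(r^2)$~\citep{GHK}. In those models the moments are explicit polynomials in the parameters. In a Markov random field they depend on the whole graph, and at low temperature they are hard to compute even when the parameters are given. For mixtures of product distributions without rank conditions, see \citet{FOS} and \citet{CM}.

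\paragraph{Graphical Model Selection: }
A single model of bounded degree can be learned at any temperature~\citep{BMS,KM,HKM}. We use the test of \citet{BMS} once the marginals of the components are known. Our Lemma~\ref{lem:poly} is a variant of the anti-concentration bounds of \citet{KM}. Perturbing only the external fields is the smoothing model of \citet{CK}, who use it to learn juntas.

\paragraph{Mixtures of Graphical Models: }
The closest work is that of \citet{AHHK}. They also allow small local separators under correlation decay, at the price of an error that does not vanish with the sample size. Their rank conditions concern marginals and ours concerns conditional tables, so the two sets of assumptions are not nested. \citet{GMRS} dispense with the isolated node for Bayesian networks on a known graph, by reducing to mixtures of product distributions. \citet{MGRS} recover a shared graph by rank tests. All of these methods condition on separating sets.

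\paragraph{Subspace Estimation: }
\citet{Kong} estimate the span of the regression vectors in a mixture of linear regressions by correlating two parts of a batch. \citet{Jain} iterate this idea on gradients and let the covariate distribution depend on the component. Growing a subspace greedily from residuals is also a known technique~\citep{SGS,WKS}. Our first stage draws on these ideas. The new issues are that the batches must be found inside a single sample, that their covariates are dependent, and that the bias must become far smaller than the inverse of the batch size.

\section{System Model}

\subsection{Graphical Models}

Let $V=[p]$ with $p\ge2$, and let $\Yc=\{0,\dots,d-1\}$ with $d\ge2$. A positive distribution on $\Yc^V$ is Markov on a graph if the conditional law of each variable $Y_v$, given all the others, depends only on the neighbors of $v$. Potentials of any order are allowed.

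\subsection{Mixtures of Graphical Models}

A hidden class $H\in[r]$ takes the value $h$ with probability $\pi_h$. Given $H=h$, the observed vector $Y$ has law $P_h$, which is Markov on a graph $G_h$ with neighborhoods $\Nc_h(v)$. We write $\E_h$ for expectation under $P_h$. The \emph{conditional tables} are the functions
\[
m_{h,v,a}(y):=P_h(Y_v=a\mid Y_{V\setminus v}=y_{V\setminus v}).
\]
The learner receives i.i.d.\ copies of $Y$. It knows $r$ and the bounds in the assumptions below. Running time is counted in arithmetic operations, and $\log$ is to base two.

\section{Estimation of Conditionally Independent Views}\label{sec:views}

\paragraph{Notation: }
A \emph{monomial} is a function $\chi(y)=\prod_{v\in A}\mathbf 1[y_v=a_v]$, where $|A|\le\Delta$ and every $a_v\neq0$. The constant $1$ is included. The monomials are linearly independent, and there are at most $(pd)^\Delta$ of them. A function of $\Delta$ variables is a combination of at most $d^\Delta$ monomials. If its values lie in $[0,1]$, its coefficients are at most $2^\Delta$ in absolute value.

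A \emph{block} is a set $B\subset V$, and its \emph{coordinates} are the pairs $i=(v,a)\in B\times\Yc$. A \emph{table vector} $u=(u_i)_i$ assigns a combination of monomials to each coordinate. We write $\|u\|$ for the Euclidean norm of all its coefficients, and $|u(y)|$ for the Euclidean norm of its value $u(y)=(u_i(y))_i$. The main example is $m_h^B:=(m_{h,v,a})_{(v,a)\in B\times\Yc}$.

\begin{definition}[View]
A statistic $W_B=W_B(Y)$, whose values are table vectors on $B$, is a \emph{$\xi$-view} if
\[
\E_h\big\|\,\E_h[W_B\mid Y_{V\setminus B}]-m_h^B\,\big\|\le\xi\qquad\text{for all }h\in[r].
\]
\end{definition}

\paragraph{Intuitions: }
A small random block contains no edge of any $G_h$. The vector $X_B:=(\mathbf 1[Y_v=a])_{(v,a)\in B\times\Yc}$ then has conditional mean $m_H^B(Y)$, given $H$ and the variables outside $B$. Thus a sample reveals one noisy entry of each table. The neighbors decide which entry, and their law depends on $H$ and may have long-range correlations. For this reason the moments of $X_B$ do not factorize across blocks.

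Suppose that we knew a subspace $U$ of table vectors which contains every $m_h^B$ and has dimension much smaller than $|B|$. We could then find the $u\in U$ that minimizes $|X_B-u(Y)|$ in a single sample. If the minimizer is unique, it is an unbiased estimate of the whole of $m_H^B$, whichever entries were revealed. It is therefore a view.

We learn $U$ from the residuals of these regressions. As long as $U$ is too small, the residual of a block carries information about $H$. There are only $r$ classes, so among many such blocks the residuals must be correlated. Each correlation supplies a direction to add to $U$. We show that this reduces the bias geometrically, at a rate which does not depend on any condition number. Hence $\dim U$ grows only polylogarithmically with the accuracy.

\paragraph{Residual Pursuit: }
The procedure $\mathsf{FindViews}$ partitions the nodes into random blocks and grows a subspace for each block in this way. It accepts the blocks whose residuals have become uncorrelated with the others, and starts again on the remaining nodes. The details are in Appendix~\ref{app:alg}.

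\subsection{Results for Residual Pursuit}

\subsubsection{Conditions}

\begin{enumerate}
\item[(A1)] \textbf{Bounded Degree and Positivity: } Each $G_h$ has maximum degree at most $\Delta\ge1$, and $m_{h,v,a}(y)\ge\tau>0$ for all $h,v,a,y$.
\item[(A2)] \textbf{Mixing Weights: } $\pi_h\ge\pi_{\min}>0$ for all $h$.
\end{enumerate}
We put $\Lambda:=\tau^{-\Delta}$, so that $\Lambda\ge d^\Delta\ge2^\Delta\ge\Delta+1$. Assumption (A1) is standard for learning a single model. It holds for bounded-degree Ising and Potts models with bounded interactions and fields, at every fixed temperature.

\subsubsection{Result on Views}

\begin{theorem}[Construction of Views]\label{thm:views}
The following holds for every sufficiently large absolute constant $c_0$. Assume (A1)--(A2). Let $\xi\le\min(\pi_{\min},1/3)$ and $\Gamma:=\lceil(r\Lambda\ln(1/\xi))^{c_0}\rceil$, and suppose that $\Gamma\le1/\xi$. Then $\mathsf{FindViews}$ uses $\xi^{-O(1)}\log^2p$ samples and $\xi^{-O(1)}p^{O(\Delta)}$ time, and returns disjoint nonempty blocks $B$ with statistics $W_B$ such that:
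\begin{enumerate}
\item Each $W_B$ depends on a known set of at most $\Gamma$ variables, which contains $B$. Its coefficients vanish outside a known set of at most $\Gamma$ positions, and $\|W_B\|\le\Gamma$.
\item With probability at least $0.97$, all but $\Gamma\log p$ nodes of $V$ lie in blocks for which $W_B$ is a $\xi$-view.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:views}.\end{proof}

\section{Parameter Estimation of Mixture Components}

Three views of full rank would reduce the problem to a tensor decomposition. Two obstacles remain. Only a few blocks may distinguish the components, and we do not know which statistics have failed to be views. We therefore build many disjoint groups of statistics, enlarging each group until it explains the correlations of all the remaining statistics. Most groups then have full rank and contain no failure, and we select a few at random.

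Decomposing their third moments gives, for each class $h$, a signed weight $F_h(Y)$ with $\E[F_h\phi]\approx\pi_h\E_h\phi$. This holds for every bounded $\phi$ which does not involve the blocks used for $F_h$. In this way we compute expectations under each component without assigning any sample to a class.

\subsection{Results for Spectral Decomposition}

\subsubsection{Assumptions}

\begin{enumerate}
\item[(A3)] \textbf{Rank Condition with Parameters $(\sigma,K)$: } For every unit vector $\alpha\in\R^r$, more than $K$ nodes $v$ satisfy
\[
\max_{a,y}\Big|\sum_{h}\alpha_h\,m_{h,v,a}(y)\Big|\ge\sigma .
\]
\end{enumerate}
Here $\sigma\in(0,1]$. The nodes may depend on $\alpha$, so no single node needs to have full rank.

\subsubsection{Guarantees for Learning Mixture Components}

\begin{theorem}[Recovery of the Components]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\epsilon,\delta\in(0,1)$ and
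\[
\Xi:=\frac{r\Lambda}{\sigma\,\pi_{\min}\,\epsilon},\qquad K:=(r\Lambda\ln\Xi)^c\log p .
\]
Under (A1)--(A3), an algorithm with $\Xi^c\log^2p\,\log(2/\delta)$ samples and running time $\Xi^cp^{c\Delta}\log^2(2/\delta)$ returns estimates which, with probability at least $1-\delta$ and after one relabeling of the classes, satisfy
\[
|\widehat\pi_h-\pi_h|\le\epsilon,\qquad|\widehat P_h(y_A)-P_h(Y_A=y_A)|\le\epsilon
\]
for all $h$, all sets $A$ with $|A|\le2\Delta+1$, and all $y_A$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:spec}.\end{proof}

\paragraph{Remarks: }
Some condition such as (A3) is needed. If two components differ only on an isolated clique of $\Delta+1$ nodes, their mixture is again a model of degree $\Delta$, and they cannot be identified. There is also the familiar obstruction from noisy parities (compare \citealp{FOS,CM}). Fix a set $S$ of $k$ variables with values $\pm1$. Take the $r=2^{k-1}$ product distributions which have means $\pm1/2$ on $S$, with an even number of minus signs, and mean zero elsewhere. Their uniform mixture is $2^{-p}(1+2^{-k}\prod_{v\in S}y_v)$, and no method is known for finding $S$ in $\poly(p,2^k)$ time.

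\subsubsection{Graphs, Distributions and Tree Approximations}

The \emph{influence} of $v'$ on $v$ in component $h$ is the largest change in any $m_{h,v,a}(y)$ caused by changing only $y_{v'}$.

\begin{corollary}[Graphs and Distributions]\label{cor:graphs}
From the estimates of Theorem~\ref{thm:main} at accuracy $\epsilon$, one can compute the following in time $\poly(r,\Lambda)\,p^{O(\Delta)}$.
\begin{enumerate}
\item All the graphs $G_h$, if every edge has influence at least $\omega$ and $\epsilon\le\omega/(50\Lambda^2)$.
\item For each $h$, an explicit unnormalized density whose law is within $\epsilon'\in(0,1)$ of $P_h$ in total variation, if $\epsilon\le\epsilon'/(200\Lambda^3p)$.
\item The tree of \citet{CL} for each component, if $\epsilon\le\vartheta\Lambda^{-O(1)}$. Here $\vartheta\in(0,1]$ is a lower bound on the gap in mutual information between any non-edge of that tree and the edges on the tree path joining its ends.
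\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\subsubsection{Smoothed Mixtures}

Let $P_1^0,\dots,P_r^0$ be arbitrary models which satisfy (A1) with $3\tau$ in place of $\tau$. Let $V_0\subset V$ be a set unknown to the learner, and let $\rho\in(0,1]$. Draw $\theta_{h,v}$ independently and uniformly from $[-\rho,\rho]$, and put
\[
P_h(y)\ \propto\ P_h^0(y)\exp\Big(\sum_{v\in V_0}\theta_{h,v}\mathbf 1[y_v=1]\Big).
\]

\begin{theorem}[Smoothed Polynomial Time]\label{thm:smooth}
Let $\sigma=\tau\rho/(8\sqrt r)$, and let $K$ be as in Theorem~\ref{thm:main}. If $|V_0|\ge5K$, then (A1) and (A3) hold with probability at least $1-e^{-|V_0|/16}$. On this event, under (A2), the conclusion of Theorem~\ref{thm:main} holds with $\poly(r,\Lambda,1/\rho,1/\pi_{\min},1/\epsilon)\log^2p\,\log(2/\delta)$ samples.
\end{theorem}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

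\paragraph{Remarks: }
Fix $\Delta$ and $\tau$, take $V_0=V$, and let $\rho$, $\pi_{\min}$ and $\epsilon$ be any inverse polynomials in $p$. Then for large $p$ we learn up to $p^{c'}$ components in polynomial time, where $c'>0$ is absolute. The models $P_h^0$ may coincide. In that case all the components are within $O(\rho|V_0|)$ of each other in total variation, and clustering the samples is impossible when $\rho$ is small.

\section{Conclusion}

Under a rank condition, mixtures of bounded-degree graphical models can be learned with complexity polynomial in the number of components, just as mixtures of product distributions can. The reason is that conditionally independent views of the hidden class can always be constructed on nearly all the nodes. We do not know how to extend the guarantee to trees of unbounded degree, or to smoothed mixtures with more components than nodes.

\appendix

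\section{Implementation of Residual Pursuit}\label{app:alg}

\paragraph{Parameters: }
Put $\ell=\ln(1/\xi)$, $D=16\ell$, $\zeta=\xi^{16}$ and $\kappa=\Lambda^{-7}$. Define, row by row,
\begin{align*}
\gamma_\new&=\frac{\sqrt{\kappa/r}}{4\Lambda^2},& g_\new&=\frac{\gamma_\new^4}{3200\Lambda r},& s_0&=\Big\lceil\frac{420D}{g_\new}\Big\rceil,& s&=\lceil(s_0+1)\Lambda\rceil,\\
\gamma_\old&=\frac{\sqrt{\kappa/r}}{4s^{5/2}},& g_\old&=\frac{\gamma_\old^4}{3200\Lambda r},& T&=\Big\lceil\frac{40D}{g_\old}\Big\rceil,& Q&=2s^4,
\end{align*}
and then
\[
\sqrt\lambda=\frac{\kappa}{256s^2Q\,\big((T+1)\ln(160Q/\kappa)+\ln(1/\zeta)\big)},
\]
\[
b=\lceil700T^2\ell/\lambda\rceil,\qquad N=4bdsr,\qquad L_0=\lceil N/g_\old\rceil .
\]
Note that $\gamma_\old\le\gamma_\new$. It is essential that $\gamma_\new$ does not depend on $s$, and that $\gamma_\old$ does not depend on $T$. Apart from $\zeta$, all these quantities and their inverses are at most $(r\Lambda\ell)^{O(1)}$. We take $c_0$ so large that $\Gamma$, and hence $1/\xi$, exceeds each of the finitely many fixed polynomials in them which occur below.

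\paragraph{State of a Block: }
A block $B$ keeps a set $S_i$ of monomials for each coordinate $i$. The set $S_i$ is closed under taking divisors and involves no variable of $B$. The block also keeps a subspace $U$ of table vectors with $u_i\in\operatorname{span}S_i$. Initially $S_i=\{1\}$ and $U=\{0\}$. Let $\Pi(y)$ be the orthogonal projection onto the orthogonal complement of $U(y):=\{u(y):u\in U\}$. The \emph{residual} of the block is
\[
R=\Pi(Y)X_B,\qquad|R|\le\sqrt{|B|}.
\]
Primes denote the same objects for a second block $B'$.

Two distinct blocks are \emph{compatible} if no monomial kept by either involves a variable of the other. Their \emph{correlations} are the numbers
\[
C(i,\chi;j,\chi'):=\E[R_i\,\chi(Y)\,R'_j\,\chi'(Y)],
\]
where $\chi$ and $\chi'$ range over the monomials which avoid $B\cup B'$. To \emph{estimate the correlations} means to compute from fresh samples, for all compatible pairs, integer multiples $\hC$ of $\zeta$ with $|\hC-C|\le\zeta$.

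A table vector is \emph{simple} if $u_i=x_i\chi_i$ for some numbers $x_i$ and monomials $\chi_i$. In this case $|u(y)|\le\|u\|$ for all $y$. The vector, or the family $(\chi_i)$, has type \emph{old} if $\chi_i\in S_i$ for all $i$. It has type \emph{new} if the $\chi_i$ involve pairwise disjoint sets of variables.

\paragraph{Procedure $\mathsf{Pursue}$: }
The input is $L\ge L_0$ disjoint blocks of size $b$. Perform $T$ rounds as follows, stopping early if $s_0$ rounds of type new have been completed.
\begin{enumerate}
\item Estimate the correlations. Give the round type new with probability $g_\old/(2g_\new)$, and type old otherwise.
\item Each block $B$ draws a partner $B'$ uniformly from the $L$ blocks. If the two are not compatible, $B$ skips the round. Otherwise, for each coordinate $j$ of $B'$ and each $\chi'$, choose a family $(\chi_i)$ of the round's type which maximizes $\sum_i\hC(i,\chi_i;j,\chi')^2$ to within a factor $\Lambda$. For each $j$ keep the best $\chi'$, and put
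\[
u^{(j)}:=\big(\hC(i,\chi_i;j,\chi')\,\chi_i\big)_i,\qquad z_j:=\|u^{(j)}\|.
\]
\item Unless all $z_j$ vanish, $B$ draws $j$ with probability proportional to $z_j^2$. It adds $u^{(j)}$ to the generators of $U$, and adds the divisors of the corresponding $\chi_i$ to $S_i$.
\item While there are $u\in U$ and $i=(v,a)$ with $\|u_i\|^2>\lambda\|u\|^2$, delete $v$ from $B$ and restrict $U$ to the remaining coordinates.
\end{enumerate}
For type old, the maximization in Step 2 is solved exactly, one coordinate at a time. For type new, scan the pairs $(i,\chi)$ in order of decreasing $\hC^2$, and keep a pair if it shares no coordinate or variable with a pair already kept. A kept pair excludes at most $\Delta+1\le\Lambda$ pairs of an optimal family, which gives the stated factor. Step 4 is an eigenvalue computation.

At the start and end of every round, the following hold by construction:
\begin{equation}\label{eq:inv}
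\begin{gathered}
\dim U\le T,\qquad|S_i|\le s,\qquad\text{each variable occurs in at most $s$ of the sets $S_i$},\\
\|u_i\|^2\le\lambda\|u\|^2\quad\text{for all }u\in U\text{ and all }i.
\end{gathered}
\end{equation}

\paragraph{Procedure $\mathsf{FindViews}$: }
Start with $\Omega=V$. While $|\Omega|\ge bL_0$, and for at most $\lceil\log(100p)\rceil$ passes, do the following.
\begin{enumerate}
\item Cut a uniformly random ordering of $\Omega$ into $L=\lfloor|\Omega|/b\rfloor$ blocks of size $b$, and run $\mathsf{Pursue}$.
\item Estimate the correlations again. Accept each block whose estimated correlations are all at most $2\xi^6$ in absolute value. Remove from $\Omega$ the nodes which remain in accepted blocks.
\end{enumerate}
Put $\beta=2s^{3/2}/\sqrt\kappa$. For each accepted block, return
\begin{equation}\label{eq:W}
W_B=\begin{cases}\arg\min_{u\in U}|X_B-u(Y)|&\text{if }\|u\|\le\beta\,|u(Y)|\text{ for all }u\in U,\\0&\text{otherwise.}\end{cases}
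\end{equation}

By Hoeffding's inequality, $\xi^{-O(1)}\log p$ samples per estimation make all the estimates accurate with probability at least $0.99$. This gives the sample and time bounds of Theorem~\ref{thm:views}. We analyze the process in which any inaccurate estimate is replaced by an accurate one. It agrees with the actual process with probability at least $0.99$.

\section{Analysis of Residual Pursuit: Proof of Theorem~\ref{thm:views}}\label{app:views}

A block is \emph{scattered} if its initial nodes are at pairwise distance at least $3$ in every $G_h$. For such a block write $m_h=m_h^B$. By the Markov property,
\[
\bR:=\E[R\mid H,Y_{V\setminus B}]=\Pi(Y)\,m_H(Y).
\]
Define the \emph{energies}
\[
\Phi_h:=\E_h|\bR|^2=\E_h\dist\big(m_h(Y),U(Y)\big)^2,\qquad\Phi:=\sum_h\pi_h\Phi_h\le b .
\]
Neither adding a generator nor deleting a node can increase an energy.

\subsection{Energy Controls the Distance to the Subspace}

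Fix a scattered block satisfying \eqref{eq:inv}, and a class $h$. Write $w=w^\old+w^\new$, where $w_i^\old$ is the part of $w_i$ supported on $S_i$. Define the Hilbert norm
\[
\|w\|_*^2:=s^{-3}\|w^\old\|^2+\|w^\new\|^2 .
\]
Let $A_i$ consist of $\Nc_h(v)$, where $i=(v,a)$, together with the variables occurring in $S_i$. For $w\in U+\R m_h$, the function $w_i$ depends only on $A_i$ and has at most $s+\Lambda\le2s$ monomials. Therefore
\begin{equation}\label{eq:sup}
w_i(y)^2\le2s\|w_i\|^2\le Q\|w_i\|_*^2 .
\end{equation}

\begin{lemma}[One Coordinate]\label{lem:poly}
For $w\in U+\R m_h$, we have $\E_h[w_i(Y)^2\mid Y_{V\setminus A_i}]\ge\kappa\|w_i\|_*^2$.
\end{lemma}
\begin{proof}
Put $f=w_i$, and let $\|\cdot\|_2$ be the $L^2$ norm under the conditional law. For $\chi=\prod_{v\in A}\mathbf 1[y_v=a_v]$, let $\partial_\chi$ be the composition over $v\in A$ of the operators $f\mapsto f|_{y_v=a_v}-f|_{y_v=0}$. It maps a monomial $\psi$ to $\psi/\chi$ if $\chi$ divides $\psi$, and to zero otherwise.

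By (A1), any assignment to $Y_A$ has probability at least $\tau^{|A|}$ given the other variables. Hence $\|\partial_\chi f\|_2\le2^\Delta\tau^{-\Delta/2}\|f\|_2\le\Lambda^{3/2}\|f\|_2$. For every $y$, the coefficient of $\chi$ in $f$ equals
\[
\sum_{\chi':\ \chi\mid\chi'}(-1)^{\deg\chi'-\deg\chi}\,(\chi'/\chi)(y)\;\partial_{\chi'}f(y),
\]
as one checks when $f$ is a monomial. A term can be nonzero only if $\chi'\in S_i$ or $\chi'$ is a monomial in the variables $\Nc_h(v)$. So there are at most $2s$ terms. If $\chi\notin S_i$, then no multiple of $\chi$ lies in $S_i$, and there are at most $\Lambda$ terms.

Take $L^2$ norms and sum the squares over $\chi$. This gives $\|f^\old\|^2\le4s^3\Lambda^3\|f\|_2^2$ and $\|f^\new\|^2\le\Lambda^6\|f\|_2^2$. Finally, $4\Lambda^3+\Lambda^6\le\Lambda^7$.
\end{proof}

In the definition of $\Phi_h$, the nearest point of $U(Y)$ is chosen anew for each $Y$. The next lemma shows that this freedom gains little, with a constant that does not depend on $\dim U$.

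\begin{lemma}[Energy and Distance]\label{lem:dist}
\begin{enumerate}
\item With $P_h$-probability at least $1-\zeta$, all $u\in U$ satisfy $\|u\|\le\beta|u(Y)|$.
\item $\Phi_h\ge\frac\kappa4\min_{u\in U}\|m_h-u\|_*^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e$ be the component of $m_h$ orthogonal to $U$ for $\|\cdot\|_*$, rescaled so that $\|e\|_*=1$. If this component vanishes, the second claim is trivial, and we take $e=0$ and $x=0$ below. Let $J=\{i:\|e_i\|_*^2>\sqrt\lambda\}$, so that $|J|\le1/\sqrt\lambda$. A subscript $J$ or $J^c$ denotes restriction to those coordinates.

\emph{Coordinates outside $J$.} Fix $w=xe+u$ with $u\in U$ and $\|w\|_*^2=x^2+\|u\|_*^2=1$. For $i\notin J$, \eqref{eq:inv} and Cauchy--Schwarz give $\|w_i\|_*^2\le\sqrt\lambda+\lambda$. Hence $w_i(Y)^2\le q:=2Q\sqrt\lambda$ by \eqref{eq:sup}. Since $\exp(-z)\le1-z/2$ on $[0,1]$, Lemma~\ref{lem:poly} gives
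\[
\E_h\big[\exp(-w_i(Y)^2/q)\mid Y_{V\setminus A_i}\big]\le\exp\big(-\kappa\|w_i\|_*^2/(2q)\big).
\]
Each $A_i$ has at most $2s$ elements. Because the block is scattered, each variable lies in at most $s+d\le2s$ of the $A_i$. So the coordinates can be split into $4s^2$ classes, within each of which the $A_i$ are disjoint. Within a class the bounds above multiply, by successive conditioning. We combine the classes by H\"older's inequality, as in \citet{Janson}, and apply Markov's inequality:
\[
P_h\Big(|w_{J^c}(Y)|^2\le\frac\kappa2\|w_{J^c}\|_*^2-\frac\kappa{32}\Big)\le\exp\Big(-\frac{\kappa}{128s^2q}\Big)=\zeta\Big(\frac{160Q}\kappa\Big)^{-(T+1)} .
\]
The quadratic form $|w_{J^c}(y)|^2-\frac\kappa2\|w_{J^c}\|_*^2$ has norm at most $Q$. The unit sphere of $U+\R e$ has a net of radius $\kappa/(64Q)$ and size at most $(160Q/\kappa)^{T+1}$. So, on an event $\mathcal E$ of probability at least $1-\zeta$,
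\begin{equation}\label{eq:light}
|w_{J^c}(Y)|^2\ge\frac\kappa2\|w_{J^c}\|_*^2-\frac\kappa{16}\|w\|_*^2\qquad\text{for all }w\in U+\R e .
\end{equation}

\emph{Coordinates in $J$.} Now let $w=xe+u$ have any norm. By \eqref{eq:inv}, $\|u_J\|_*^2\le\sqrt\lambda\|u\|_*^2$. Consequently
\[
|w_J(Y)|^2\ge\frac{x^2}2|e_J(Y)|^2-Q\sqrt\lambda\|w\|_*^2,\qquad\|w_J\|_*^2\le x^2\|e_J\|_*^2+2\lambda^{1/4}\|w\|_*^2 .
\]
Our choice of $\lambda$ gives $Q\sqrt\lambda+\kappa\lambda^{1/4}\le\kappa/16$. Combining these bounds with \eqref{eq:light}, we obtain on $\mathcal E$
\begin{equation}\label{eq:all}
|w(Y)|^2\ge\frac{x^2}2\Big(|e_J(Y)|^2-\kappa\|e_J\|_*^2\Big)+\frac{3\kappa}8\|w\|_*^2 .
\end{equation}
Taking $x=0$ proves the first claim. Taking $x=1$ shows that on $\mathcal E$
\[
\dist\big(e(Y),U(Y)\big)^2\ge\tfrac12\big(|e_J(Y)|^2-\kappa\|e_J\|_*^2\big)+3\kappa/8 .
\]
The right side is at most $Q$, and its mean is at least $3\kappa/8$ by Lemma~\ref{lem:poly}. So the mean of the left side is at least $3\kappa/8-Q\zeta\ge\kappa/4$. Undoing the rescaling proves the second claim.
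\end{proof}

\subsection{Residuals Are Correlated}

\begin{lemma}[An Informative Direction]\label{lem:dir}
Let $B$ be scattered, with $\Phi>0$. There are a type $t\in\{\old,\new\}$ and a simple unit vector $u$ of type $t$ such that $f_B:=\ip{\bR,u(Y)}/\sqrt\Phi$ satisfies
\[
\E f_B^2\le1,\qquad\E\big[\E[f_B\mid H]^2\big]\ge\gamma_t^2 .
\]
Each monomial of $u$ is kept by $B$, or involves only neighbors of $B$ in some $G_h$.
\end{lemma}
\begin{proof}
Choose $h$ with $\pi_h\Phi_h\ge\Phi/r$. By Lemma~\ref{lem:dist}, there is $e\in m_h+U$ with $\|e\|_*\le2\sqrt{\Phi_h/\kappa}$. When $H=h$ we have $\bR=\Pi(Y)e(Y)$, and so
\[
\Phi_h=\E_h\ip{\bR,e^\old(Y)}+\E_h\ip{\bR,e^\new(Y)} .
\]
The vector $e^\old$ is a sum of at most $s$ simple vectors of type old, each of norm at most $s^{3/2}\|e\|_*$.

The vector $e^\new$ is a sum of at most $d\Lambda\le\Lambda^2$ simple vectors of type new, each of norm at most $\|e\|_*$. Indeed, for each symbol $a$ and each $k\le\Lambda$, collect the $k$th term of every $e^\new_{(v,a)}$. These terms involve the disjoint sets $\Nc_h(v)$.

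One of the two expectations is at least $\Phi_h/2$. Normalizing the best of its summands gives a unit vector $u$ with $\E_h\ip{\bR,u(Y)}\ge\gamma_t\sqrt{r\Phi_h}$. Thus $\pi_h(\E_hf_B)^2\ge\gamma_t^2$. The bound on $\E f_B^2$ follows from $|u(y)|\le1$.
\end{proof}

We fix such a choice for each block in its current state, and call $t$ the type of the block. Two scattered blocks form a \emph{free pair} if they are compatible and no $G_h$ has an edge between them. For a free pair, $X_B$ and $X_{B'}$ are independent given $H$ and $Y_{V\setminus(B\cup B')}$. These conditioning variables also determine $\Pi$, $\Pi'$, $\bR$ and $\bR'$. Hence
\begin{equation}\label{eq:free}
C(i,\chi;j,\chi')=\E[\bR_i\,\chi(Y)\,\bR'_j\,\chi'(Y)] .
\end{equation}

\begin{lemma}[Correlated Pairs]\label{lem:gram}
For any $n$ scattered blocks of one pass with positive energy and the same type $t$,
\[
\sum_{(B,B')\ \mathrm{free}}\big(\E f_Bf_{B'}\big)^2\ge n^2\gamma_t^4/r-nN ,
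\]
where the sum is over ordered pairs.
\end{lemma}
\begin{proof}
The Gram matrix of the $f_B$ dominates that of the $\E[f_B\mid H]$ in the semidefinite order. The latter has rank at most $r$ and trace at least $n\gamma_t^2$. So the former has squared Frobenius norm at least $n^2\gamma_t^4/r$. Its entries are at most $1$ in absolute value. A block keeps monomials in at most $bds$ variables and has at most $br\Delta$ neighbors in all the graphs together. Thus at most $n(1+2bds+br\Delta)\le nN$ ordered pairs, including the diagonal ones, are not free.
\end{proof}

\subsection{Analysis of $\mathsf{Pursue}$}

\begin{lemma}[One Step]\label{lem:step}
Suppose that $B$ draws a partner $B'$ with which it forms a free pair. Let $G$ be the expected decrease of $\Phi$ in Step 3. Let $u$ and $u'$ be simple unit vectors on $B$ and $B'$ whose monomials avoid $B\cup B'$, and let $u$ have the type of the round. Then
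\[
\Big(\E\big[\ip{\bR,u(Y)}\ip{\bR',u'(Y)}\big]\Big)^2\le2\Lambda\big(G\Phi'+4b^2d^2\zeta^2\big).
\]
\end{lemma}
\begin{proof}
Let $G_j$ be the decrease caused by adding $u^{(j)}$, and let $\phi_j=\E(\bR'_j)^2$, so that $\sum_j\phi_j=\Phi'$. If $z_j>0$, put $\hat u=u^{(j)}/z_j$. Since $\bR\perp U(Y)$ and $|\hat u(Y)|\le1$, we have $G_j\ge\E\ip{\bR,\hat u(Y)}^2$. By \eqref{eq:free} and the accuracy of the estimates,
\[
z_j\le\E\big[\ip{\bR,\hat u(Y)}\,\bR'_j\,\chi'(Y)\big]+\sqrt{bd}\,\zeta\le\sqrt{G_j\phi_j}+\sqrt{bd}\,\zeta .
\]
Multiply by $z_j$, sum over $j$, and apply Cauchy--Schwarz. Since $\sum_jz_j^2G_j=|z|^2G$, this gives
\[
|z|\le\sqrt{G\Phi'}+bd\zeta .
\]
Now let $(\chi_i)$ and $(\chi'_j)$ be the monomials of $u$ and $u'$. By \eqref{eq:free}, the expectation in the lemma is at most $(\sum_{i,j}C(i,\chi_i;j,\chi'_j)^2)^{1/2}$ in absolute value. By Step 2, $\sum_i\hC(i,\chi_i;j,\chi'_j)^2\le\Lambda z_j^2$ for each $j$. So the expectation is at most $\sqrt\Lambda|z|+bd\zeta$ in absolute value, and the claim follows.
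\end{proof}

Call a scattered block \emph{active} if $\Phi>\xi^{14}$.

\begin{lemma}[Convergence]\label{lem:conv}
With probability at least $0.9$, fewer than $L/10$ blocks are active when $\mathsf{Pursue}$ ends.
\end{lemma}
\begin{proof}
Let $\Psi=L^{-1}\sum\ln(1+\xi^{-14}\Phi)$, where the sum is over the scattered blocks. Then $0\le\Psi\le D$, and $\Psi$ never increases. If the energy of an active block decreases by $x$, its term in the sum decreases by at least $x/(2\Phi)$.

Suppose that a round starts with at least $L/10$ active blocks. Then $n\ge L/20$ of them have the same type $t$. If the round has type $t$, Lemma~\ref{lem:step} applies to the directions of Lemma~\ref{lem:dir}. For each free pair among these $n$ blocks, it gives
\[
\frac G\Phi\ge\frac{(\E f_Bf_{B'})^2}{2\Lambda}-\frac{4b^2d^2\zeta^2}{\xi^{28}}\ge\frac{(\E f_Bf_{B'})^2}{2\Lambda}-4\xi^2 .
\]
Average over the partners and use Lemma~\ref{lem:gram}. The expected decrease of $\Psi$ is at least
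\[
\frac{n^2\gamma_t^4/r-nN}{4\Lambda L^2}-2\xi^2\ \ge\ 2g_t-\frac N{4\Lambda L_0}-2\xi^2\ \ge\ g_t .
\]
The round has type $t$ with probability at least $g_\old/(2g_t)$. So in either case the expected decrease is at least $g_\old/2$.

It follows that the probability of performing $T$ rounds, each starting with at least $L/10$ active blocks, is at most $2D/(Tg_\old)\le1/20$. The expected number of rounds of type new is at most $Tg_\old/(2g_\new)\le21D/g_\new$. So the probability of stopping early is also at most $1/20$. Since an inactive block stays inactive, the lemma follows.
\end{proof}

The next lemma uses a determinant argument of the kind found in outlier removal~\citep{DV}.

\begin{lemma}[Few Deletions]\label{lem:del}
At most $b/10$ nodes are deleted from any block.
\end{lemma}
\begin{proof}
After division by $\zeta$, each generator has integer coefficients and squared norm at most $bd(2b/\zeta)^2\le\xi^{-33}$. Start a new period whenever a generator is added or $\dim U$ drops. There are at most $2T$ periods.

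Within a period, fix a basis of $U$ consisting of rescaled generators. Its Gram determinant is an integer between $1$ and $\xi^{-33T}$. A deletion removes more than a fraction $\lambda$ of the squared norm of some vector of $U$, and increases the norm of none. So it multiplies the determinant by at most $1-\lambda$. A period therefore contains at most $1+33T\ell/\lambda$ deletions, and the total is at most $68T^2\ell/\lambda\le b/10$.
\end{proof}

\subsection{Analysis of $\mathsf{FindViews}$}

\paragraph{Few Blocks Are Not Scattered: }
Each node is within distance two, in some $G_h$, of at most $r\Lambda^2$ other nodes. So in each pass the expected number of blocks which are not scattered is at most $br\Lambda^2\le L/20$. With probability at least $0.99$, their total number is at most $100br\Lambda^2\lceil\log(100p)\rceil$.

\paragraph{Few Nodes Are Left Over: }
Let $B$ be scattered and inactive, and let $B'$ be any compatible block. The factor $\chi R'_j\chi'$ does not involve $Y_B$, so
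\[
|C(i,\chi;j,\chi')|=|\E[\bR_i\,\chi\,R'_j\,\chi']|\le\xi^7\sqrt b\le\xi^6 .
\]
Hence $B$ is accepted. A node therefore stays in $\Omega$ only if it is in no block, or its block is not scattered, or it is deleted, or its block ends active. By Lemmas~\ref{lem:conv} and~\ref{lem:del}, the expected fraction of such nodes is at most $\frac1{20}+\frac1{20}+\frac1{10}+\frac15<\frac12$. By Markov's inequality, the procedure ends with $|\Omega|<bL_0$ with probability at least $0.99$.

\paragraph{Few Blocks Are Wrongly Accepted: }
Consider the accepted scattered blocks of one pass which have $\Phi>\xi^5$. Suppose that at least $2rN/\gamma_\old^4$ of them have the same type. By Lemma~\ref{lem:gram}, some free pair among them has $|\E f_Bf_{B'}|\ge\gamma_\old^2/\sqrt{2r}$. By \eqref{eq:free}, one of its correlations then satisfies
\[
|C|>\frac{\xi^5\gamma_\old^2}{bd\sqrt{2r}}\ge3\xi^6 ,
\]
which contradicts acceptance. So there are at most $4rN/\gamma_\old^4$ such blocks in each pass.

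Together with the accuracy of the estimates, these three bounds show the following. With probability at least $0.97$, all but $\Gamma\log p$ nodes lie in accepted scattered blocks with $\Phi\le\xi^5$.

\paragraph{The Remaining Blocks Give Views: }
Fix such a block and a class $h$. Since $\pi_h\ge\xi$, we have $\Phi_h\le\xi^4$. By Lemma~\ref{lem:dist}, $m_h=u+e$ with $u\in U$ and $\|e\|\le s^{3/2}\|e\|_*\le\beta\xi^2$.

By \eqref{eq:W}, $W_B=\mathsf L(Y)X_B$, where the linear map $\mathsf L(y)$ has norm at most $\beta$ and does not depend on $y_B$. Thus $\E_h[W_B\mid Y_{V\setminus B}]=\mathsf L(Y)m_h(Y)$. In the first case of \eqref{eq:W} we have $\mathsf L(Y)u(Y)=u$, and \eqref{eq:sup} gives
\[
\|\mathsf L(Y)m_h(Y)-m_h\|=\|\mathsf L(Y)e(Y)-e\|\le(\beta\sqrt{2s}+1)\,\beta\xi^2 .
\]
The second case has probability at most $\zeta$ by Lemma~\ref{lem:dist}, and there the error is $\|m_h\|\le\sqrt{bd}\,\Lambda^{3/2}$. The expected error is therefore at most $\xi$, so $W_B$ is a $\xi$-view.

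Finally, every returned $W_B$ has norm at most $\beta\sqrt b$, has at most $bds$ possibly nonzero coefficients, and depends on at most $b+bds$ variables. This proves Theorem~\ref{thm:views}.\qed

\section{Analysis of Spectral Decomposition: Proof of Theorem~\ref{thm:main}}\label{app:spec}

Apply Theorem~\ref{thm:views} with $\xi=\Xi^{-c_1}$, and condition on its success. Put $\Theta=\Gamma\Xi$. We have $\Theta\le2c_1^{c_0}\Xi^{2c_0+1}$ and $\Xi\ge2$. So by taking the absolute constant $c_1$ large, we can make $\xi$ smaller than any prescribed fixed power of $1/\Theta$. In particular, the hypotheses of Theorem~\ref{thm:views} hold. We then take $c$ so large that $K\ge\Gamma^6\log p$.

\subsection{Selection of Full Rank Views}

A \emph{feature} $w$ is one of the possibly nonzero coefficients of some $W_B$. It is a function of $Y$, bounded by $\Gamma$. Its \emph{profile} $\mu_w\in[-\Lambda,\Lambda]^r$ lists the corresponding coefficients of $m_1^B,\dots,m_r^B$. The feature is \emph{good} if $W_B$ is a $\xi$-view. A function \emph{avoids} a block if its known set of variables is disjoint from that block. If $w$ is good and $\phi$ avoids the block of $w$, then
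\begin{equation}\label{eq:factor}
|\E_h[w\phi]-\mu_w(h)\,\E_h\phi|\le\xi\|\phi\|_\infty .
\end{equation}

Put $\sigma'=\sigma/(r\Lambda)$ and $n_0=\lceil\Gamma^3\log p\rceil$. Assumption (A3) has the following consequence.
\begin{quote}
$(*)$ For every unit vector $\alpha$ and every collection of at most $(n_0+r)\Gamma$ blocks, some good feature $w$ of another block has $|\ip{\alpha,\mu_w}|\ge\sigma'$.
\end{quote}
Indeed, $K\ge\Gamma\log p+(n_0+r)\Gamma^2$. So one of the nodes in (A3) lies in a block which is outside the collection and has a view. At this node, some function $\sum_h\alpha_hm_{h,v,a}$ reaches absolute value $\sigma$ and has at most $r\Lambda$ monomials. Hence it has a coefficient of absolute value at least $\sigma'$. This position is a feature, since otherwise the view property would bound the coefficient by $\sqrt r\,\xi<\sigma'$.

Compute estimates $\widehat E(w,w')$ of $\E[ww']$ to within $\xi$, for all pairs of features. Say that a list $w_1,\dots,w_k$ \emph{explains} $w$ if there is $x\in[-1,1]^k$ such that
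\[
\Big|\widehat E(w,w')-\sum_jx_j\widehat E(w_j,w')\Big|\le6\Gamma^2\xi
\]
for all features $w'$ which avoid the blocks of $w,w_1,\dots,w_k$. This is a linear program.

Form $n_0$ \emph{groups} of features, one after another. A feature is available to a group if no earlier group has a feature from its block. Each group starts empty and repeatedly appends an available feature which it does not explain. It stops when there is no such feature or when it has $\Gamma$ features.

\begin{lemma}[Most Groups Have Full Rank]\label{lem:groups}
All but $\Gamma\log p+r\Gamma$ groups have the following property. Their features are all good, and the matrix $M$ whose rows are their profiles has $r$th singular value at least $\sigma'/(2\sqrt\Gamma)$.
\end{lemma}
\begin{proof}
By $(*)$, the good profiles span $\R^r$. Choose good features $w_1^*,\dots,w_r^*$ whose profiles have the largest absolute determinant. By Cramer's rule, every good profile is a combination of theirs with coefficients in $[-1,1]$. So $(*)$ gives
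\begin{equation}\label{eq:basis}
\max_i|\ip{z,\mu_{w_i^*}}|\ge\sigma'|z|/r\qquad\text{for all }z\in\R^r .
\end{equation}
Call a block \emph{reserved} if some $w_i^*$ does not avoid it. There are at most $r\Gamma$ reserved blocks, and different groups use different blocks. So all but $\Gamma\log p+r\Gamma$ groups consist of good features from unreserved blocks. Fix such a group $w_1,\dots,w_k$, with profiles $\mu_1,\dots,\mu_k$.

We first show that $k<\Gamma$. Let $\Sigma_j=\xi^2I+\sum_{i\le j}\mu_i\mu_i^\top$. Suppose that $\mu_{j+1}^\top\Sigma_j^{-1}\mu_{j+1}\le1$. Then $\mu_{j+1}=\sum_{i\le j}x_i\mu_i+\xi z$ with $|x|^2+|z|^2\le1$. By \eqref{eq:factor}, for good $w$ and any $w'$ avoiding its block, $\widehat E(w,w')$ is within $2\Gamma\xi$ of $\sum_h\pi_h\mu_w(h)\E_hw'$. So $x$ explains $w_{j+1}$ with error at most $2(j+1)\Gamma\xi+\Gamma\xi\le6\Gamma^2\xi$, and $w_{j+1}$ would not have been appended. Hence $\det\Sigma_j$ at least doubles at each step, and
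\[
2^k\le(1+k\Lambda^2/\xi^2)^r\le\xi^{-5r} .
\]
Thus $k<\Gamma$, and the group explains every available feature.

Now let $\alpha$ be a unit vector. By $(*)$, there is a good available feature $w$ in an unreserved block with $|\ip{\alpha,\mu_w}|\ge\sigma'$. Let $x$ explain it, and put $z=\mu_w-\sum_jx_j\mu_j$. Each $w_i^*$ is an admissible choice of $w'$. Applying \eqref{eq:factor} twice shows that $\widehat E(w,w_i^*)$ is within $3\Gamma\xi$ of $\sum_h\pi_h\mu_w(h)\mu_{w_i^*}(h)$, and the same holds with $w_j$ in place of $w$. Therefore
\[
\Big|\sum_h\pi_hz_h\,\mu_{w_i^*}(h)\Big|\le9\Gamma^2\xi\qquad\text{for all }i.
\]
By \eqref{eq:basis}, $|z|\le9r\Gamma^2\xi/(\sigma'\pi_{\min})\le\sigma'/2$. It follows that $\sum_j|\ip{\alpha,\mu_j}|\ge\sigma'/2$, and so $|M\alpha|\ge\sigma'/(2\sqrt\Gamma)$.
\end{proof}

Choose $2\Delta+3$ distinct groups at random. The features of a group involve at most $\Gamma^2$ variables in all. So, except with probability
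\[
\frac{(2\Delta+3)(\Gamma\log p+r\Gamma)}{n_0}+\frac{(2\Delta+3)^2\Gamma^2}{n_0-1}\le0.01,
\]
each chosen group has the property in Lemma~\ref{lem:groups}, and its features avoid the blocks of the other chosen groups. Let $W^{(i)}$ be the vector of features of the $i$th chosen group. Let $M_i$ be its matrix of profiles, with columns $m_h^{(i)}$.

\subsection{Decomposition and Estimation of Marginals}

We use the following special case of \citet[Theorem 2.3]{BCMV}.

\begin{lemma}[Robust Tensor Decomposition]\label{lem:tensor}
There are an absolute constant $c_2$ and a randomized polynomial-time algorithm with the following property. Let $\Theta\ge2$ and $\eta\in(0,1)$. Suppose that a third-order tensor is a sum of $r$ rank-one terms, and that each of its three factor matrices has at most $\Theta$ rows and has $r$ singular values in $[1/\Theta,\Theta]$. Given the entries to within $(\eta/\Theta)^{c_2}$, the algorithm returns the rank-one terms to within $\eta$, in some order, with probability at least $0.99$.
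\end{lemma}

Three applications of \eqref{eq:factor} show that the entries of $\E[W^{(1)}\otimes W^{(2)}\otimes W^{(3)}]$ are within $3\Gamma^2\xi$ of those of
\[
\sum_h\pi_h\,m_h^{(1)}\otimes m_h^{(2)}\otimes m_h^{(3)} .
\]
By Lemma~\ref{lem:groups}, the matrices $M_i$ and $M_1\operatorname{Diag}(\pi)$ satisfy the hypothesis of Lemma~\ref{lem:tensor}. Take $\eta=\Theta^{-c_3}$ for a large absolute constant $c_3$, and choose $c_1$ afterwards. Estimate this tensor, and all the expectations below, to within $\xi$ from fresh samples. This takes $\xi^{-O(1)}\log p$ samples.

Write $\approx$ for equality up to an error $\Theta^{O(1)}\eta$, where the exponent does not depend on $c_1$ or $c_3$. In the following steps, every norm, every inverse least singular value and every inverse denominator is $\Theta^{O(1)}$. Each step therefore preserves $\approx$.
\begin{enumerate}
\item Lemma~\ref{lem:tensor} gives the rank-one terms, and hence the unit vectors $\pm m_h^{(1)}/|m_h^{(1)}|$. This fixes the labeling of the classes. Let $a_1,\dots,a_r$ be the rows of the pseudoinverse of the matrix of estimated unit vectors. Then $\ip{a_h,m_{h'}^{(1)}}\approx\pm|m_h^{(1)}|\,\mathbf 1[h=h']$.
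\item For $i\ge2$, \eqref{eq:factor} gives
\[
\frac{\E[\ip{a_h,W^{(1)}}\,W^{(i)}]}{\E\ip{a_h,W^{(1)}}}\approx m_h^{(i)} .
\]
The unknown sign and scale cancel. We obtain estimates $\widehat M_i\approx M_i$ with a common labeling.
\item Let $F_h^{(i)}$ be the $h$th entry of $\widehat M_i^{+}W^{(i)}$, where $+$ denotes the pseudoinverse. If $|\phi|\le1$ and $\phi$ avoids the blocks of group $i$, then \eqref{eq:factor} gives $\E[F_h^{(i)}\phi]\approx\pi_h\E_h\phi$.
\end{enumerate}
Taking $\phi=1$ gives $\pi_h$. A set $A$ with $|A|\le2\Delta+1$ is disjoint from the blocks of at least one of the $2\Delta+2$ groups with $i\ge2$. For that group, take $\phi=\mathbf 1[Y_A=y_A]$ and divide by the estimate of $\pi_h$. This gives $P_h(Y_A=y_A)$. For large $c_3$, all the errors are at most $\epsilon/3$.

One run succeeds with probability at least $0.9$. Perform $O(\log(2/\delta))$ independent runs. Measure the distance between two outputs by the largest difference between their entries, minimized over relabelings; it can be computed by bipartite matching. Return an output which is within $2\epsilon/3$ of more than half of the outputs. With probability at least $1-\delta$, more than half of the runs succeed. Such an output then exists and has error at most $\epsilon$.\qed

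\subsection{Graphs and Distributions: Proof of Corollary~\ref{cor:graphs}}\label{app:cor}

Fix $h$ and $v$. Any assignment to at most $2\Delta$ variables has probability at least $\Lambda^{-2}$. So we can estimate the conditional probabilities of $Y_v$ given any such assignment to within $\eta=4\Lambda^2\epsilon$.

Following \citet{BMS}, search for a set $A\not\ni v$ of size at most $\Delta$ with this property: for every $A'\not\ni v$ of size at most $\Delta$, the estimates given $Y_A$ and given $Y_{A\cup A'}$ differ by at most $2\eta$. The set $\Nc_h(v)$ passes the test. For any set which passes, the choice $A'=\Nc_h(v)$ shows that the estimate $\widehat m_{h,v,a}$ given $Y_A$ satisfies
\[
\max_y|\widehat m_{h,v,a}(y)-m_{h,v,a}(y)|\le3\eta=12\Lambda^2\epsilon .
\]
In the first part this error is less than $\omega/4$. So the edges are exactly the pairs whose estimated influence exceeds $\omega/2$.

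For the second part, put $y^{<v}=(y_1,\dots,y_{v-1},0,\dots,0)$ and use the identity of \citet{Brook}:
\[
\frac{P_h(y)}{P_h(0)}=\prod_{v=1}^p\frac{m_{h,v,y_v}(y^{<v})}{m_{h,v,0}(y^{<v})} .
\]
The tables are at least $\tau$, and their errors are at most $\tau\epsilon'/(16p)$. Substituting the estimates therefore changes the logarithm of the product by at most $\epsilon'/4$. After normalization, the density is within a factor $e^{\pm\epsilon'/2}$ of $P_h$ everywhere.

For the third part, the pairwise marginals are at least $\tau^2$, so each mutual information is estimated to within $\Lambda^{O(1)}\epsilon<\vartheta/2$. The maximum-weight spanning tree is then unchanged.\qed

\section{Analysis of Smoothed Mixtures: Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

The perturbation leaves the graphs unchanged and multiplies each conditional probability by at least $1/e$. So (A1) holds. The number $x_{h,v}:=m_{h,v,1}(0)$ depends on the perturbation only through $\theta_{h,v}$. Its derivative in $\theta_{h,v}$ is $x_{h,v}(1-x_{h,v})\ge\tau/2$.

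Fix a unit vector $\alpha$, and choose $h$ with $|\alpha_h|\ge r^{-1/2}$. For $v\in V_0$, condition on all the fields except $\theta_{h,v}$. This gives
\[
\Pr\Big(\Big|\sum_{h'}\alpha_{h'}x_{h',v}\Big|<2\sigma\Big)\le\frac{4\sigma\cdot2\sqrt r/\tau}{2\rho}=\frac12 .
\]
These events are independent for different $v$. By Hoeffding's inequality, except with probability $e^{-|V_0|/8}$, the sum has absolute value at least $2\sigma$ on at least $|V_0|/4>K$ nodes.

The unit sphere has a net of radius $\sigma/\sqrt r$ and size at most $(3\sqrt r/\sigma)^r$, which is at most $e^{|V_0|/16}$ by the choice of $K$. Replacing $\alpha$ by the nearest point of the net changes each sum by at most $\sigma$. A union bound over the net proves (A3).\qed

\end{document}
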